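\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Qq}{\mathbb{Q}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\Nn}{\mathbb{N}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sm}{\setminus}
\DeclareMathOperator{\Symb}{Symb}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Cusp}{Cusp}
\DeclareMathOperator{\Maass}{Maass}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[The chain rule and arithmetic groups]{The chain rule for generalized entropies and the cohomology of arithmetic groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
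\subjclass[2020]{Primary 94A17, 39B22; Secondary 11F67, 11F75, 03D35}
\keywords{Generalized entropies, chain rule, information cohomology, modular forms, Maass forms, arithmetic groups, undecidability}

\begin{abstract}
We study the chain rule of degree $\alpha$ on polyhedral families of joint laws. For a natural family of exchangeable pairs on three letters it reduces to a three-term equation, whose smooth solutions we determine for every complex $\alpha$. Apart from elementary ones, they correspond to the cusp forms of level $2$ (for $\alpha$ positive and even) and to the Dirichlet eigenfunctions of the ideal hyperbolic triangle (for $\operatorname{Re}\alpha=-1$). We then show that the phenomenon is general. Every finite system of linear equations for homogeneous functions, with integer coefficients and rational linear substitutions on rational polyhedral cones, is equivalent modulo entropy to the chain rule on a suitable family. The cohomology of a torsion-free arithmetic group with values in smooth or Borel homogeneous functions of degree $\alpha$ is, up to a shift, the information cohomology of a finite structure if $\alpha\neq1$, and a direct summand of it if $\alpha=1$. Finally, no algorithm decides whether Shannon entropy spans the Borel solutions of the chain rule on a given finite union of rational polyhedra of dimension at most two.
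\end{abstract}

\maketitle

\section{Motivation and results}

Our starting point is the functional equation
\begin{multline}\label{three}
h_1(|t_1-t_2|,|t_1-t_3|)+h_2(|t_2-t_3|,|t_2-t_1|)\\
+h_3(|t_3-t_1|,|t_3-t_2|)=0,
\end{multline}
where $t_1,t_2,t_3$ are real numbers, not all equal. The unknowns are complex functions of the form $h_i(x,y)=(x+y)^\alpha u_i\big(x/(x+y)\big)$ with $u_i\in C^\infty([0,1])$, and $\alpha$ is a complex parameter.

This equation is an instance of the chain rule of information theory. Let $E$ be a finite set. A function $f$ of a probability law on $E$ will always be extended to nonnegative measures by $f(cp)=c^\alpha f(p)$ for $c>0$, and $f(0)=0$. We view the joint law of two $E$-valued variables $X,Y$ as a table $P$, with rows $P_{x\cdot}$, columns $P_{\cdot y}$ and marginals $X_*P$, $Y_*P$. Suppose that the information carried by $X$ and by $Y$ is measured by functions $f$ and $g$ that vanish on Dirac masses. The \emph{chain rule of degree $\alpha$} says that the total information does not depend on which variable is observed first:
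\begin{equation}\label{chain}
f(X_*P)+\sum_x g(P_{x\cdot})=g(Y_*P)+\sum_y f(P_{\cdot y}).
\end{equation}
It holds for every table when $f=g=S_\alpha$, the Shannon or Tsallis entropy:
\[
S_1(p)=-\sum_{p(x)>0}p(x)\log p(x),\qquad
S_\alpha(p)=\frac1{1-\alpha}\Big(\sum_{p(x)>0}p(x)^\alpha-1\Big)\quad(\alpha\ne1).
\]

A \emph{model} is a set $Q$ of tables. A \emph{solution on $Q$} is a pair $(f,g)$, defined on the laws that occur in \eqref{chain} for $P\in Q$, that vanishes on Dirac masses and satisfies \eqref{chain} for all $P\in Q$. Polyhedra and polyhedral cones will be defined by finitely many inequalities, strict or not, with rational coefficients. A model is \emph{linear} if it is a finite union of polyhedra. A function on a set of laws is \emph{smooth} if, near each law and among those with the same support, it is the restriction of a $C^\infty$ function. \emph{Measurable} means Borel measurable. A statement about \emph{regular} functions is asserted for each of these two classes.

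Bennequin and Vigneaux \cite{BV} considered the model of all tables supported on $\{(0,0),(1,0),(0,1)\}$. They proved that for $\alpha>0$ its measurable solutions are the multiples of $S_\alpha$. The delicate point is the symmetry $f=g$. They obtained it from the exchangeable tables of the model, on which the chain rule produces an action of the modular group, and they suggested that this reflects a wider link between conditioning and arithmetic. Our purpose is to establish such a link.

We first ask their symmetry question on three letters. Take $E=\{1,2,3\}$ and the model formed by the diagonal tables with three positive entries and by the exchangeable tables
\begin{equation}\label{gini}
P(X=i,\,Y=j)\ \propto\ |t_i-t_j|,\qquad t_1,t_2,t_3\in\Rr\text{ distinct}.
\end{equation}
The diagonal tables say that $f=g$ on laws of full support. Let $h_i$ be the restriction of $g-f$ to the laws with support $E\sm\{i\}$. For the tables \eqref{gini} the marginal terms of \eqref{chain} cancel, and what remains is \eqref{three}. So \eqref{three} describes the failures of symmetry that are smooth up to the ends of the edges of the simplex. If $\alpha$ is a positive integer there are three \emph{elementary} solutions, one for each pair $\{i,j\}$, namely $h_i=|t_i-t_j|^\alpha=-h_j$ with the third function equal to zero.

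Let $T$ be the ideal triangle with vertices $0,1,\infty$ in the hyperbolic plane $\Hh$. We write $\Nn=\{0,1,2,\dots\}$ and, throughout,
\[
s=-\alpha/2,\qquad \lambda=s(1-s).
\]

\begin{theorem}[Three letters]\label{thm:three}
Let $Z_\alpha$ be the space of solutions of \eqref{three} with $u_i\in C^\infty([0,1])$.
\begin{enumerate}
\item If $\alpha\in\Nn$, then $Z_\alpha$ consists of polynomials. For $\alpha$ odd it is spanned by the elementary solutions. For $\alpha\geq2$ even, its quotient by the elementary solutions is isomorphic to the space of holomorphic cusp forms of weight $\alpha+2$ for $\Gamma(2)$.
\item If $\alpha\in\Cc\sm\Nn$, then $Z_\alpha$ is isomorphic to the $\lambda$-eigenspace of the hyperbolic Laplacian on $L^2(T)$ with Dirichlet conditions. The values $\alpha\notin\Nn$ with $Z_\alpha\neq0$ form an infinite discrete subset of the line $\operatorname{Re}\alpha=-1$.
\end{enumerate}
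\end{theorem}

Both isomorphisms are given by period integrals. For example, the solution $h_i=x^4-2x^2y^2$, which is Heron's formula for a flat triangle, comes from the cusp form $\eta^{12}$. The solution $h_i=x^2y^2(x^2-y^2)^3$ comes from Ramanujan's $\eta^{24}$.

Our main results show how far this goes. By a \emph{linear system} we mean the following data. There are finitely many unknown functions $h_j$, homogeneous of degree $\alpha$, on polyhedral cones $C_j\subset\Rr_{>0}^{n_j}$ with $n_j\geq2$. There are finitely many equations, each of the form
\begin{equation}\label{system}
\sum_{k=1}^m \pm\, h_{j_k}(A_kv)=0\qquad\text{for all }v\in D,
\end{equation}
where $D$ is a polyhedral cone and the $A_k$ are rational matrices with $A_kD\subset C_{j_k}$. The chain rule yields equations of this shape, but its substitutions only add or discard coordinates. This turns out to be no restriction.

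\begin{theorem}[Universality]\label{thm:univ}
From any linear system one can effectively construct a linear model, independent of $\alpha$, with the following property. For every $\alpha\in\Cc$, the space of regular solutions on the model is isomorphic to
\[
\Cc\,S_\alpha\oplus\{\text{regular solutions of the system}\}.
\]
If $N\geq2$ and all the cones $C_j$ and $D$ have dimension at most $N+1$, the model has dimension at most $N$.
\end{theorem}

Solutions of the chain rule are the $1$-cocycles of the information cohomology of Baudot and Bennequin \cite{BB,V}. For a finite simplicial complex of variables and a family $Q$ of laws stable under marginalization and conditioning (a \emph{probability functor}), this theory defines groups $H^k(Q,\cF_\alpha)$ with coefficients in regular functions of the law. The definition is recalled in Section \ref{sec:higher}.

\begin{theorem}[Higher degrees]\label{thm:higher}
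Let $n\geq 2$ and let $\Gamma\subset GL_n(\Qq)$ have a finite classifying complex; for instance, $\Gamma$ may be any torsion-free arithmetic group \cite{BS}. Let $\cV_\alpha$ be the $\Gamma$-module of regular functions on $\Rr^n\sm\{0\}$ that are positively homogeneous of degree $\alpha$. There are linear probability functors $Q$ and $Q'$ on finite simplicial complexes, independent of $\alpha$, such that for all $k\geq0$:
\begin{enumerate}
\item $H^{k+1}(Q,\cF_\alpha)\cong H^k(\Gamma,\cV_\alpha)$ for every $\alpha\in\Cc\sm\{1\}$;
\item $H^k(\Gamma,\cV_\alpha)$ is a direct summand of $H^{k+1}(Q',\cF_\alpha)$ for every $\alpha\in\Cc$, namely the $(-1)$-eigenspace of an involution of $Q'$.
\end{enumerate}
\end{theorem}

The basic question in the axiomatics of information is which instances of the chain rule suffice to characterize entropy. For linear models there can be no effective answer, even in the dimension considered in \cite{BV}.

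\begin{theorem}[Undecidability]\label{thm:undec}
Fix $\alpha\in\Cc$, for instance $\alpha=1$. The set of linear models of dimension at most $2$ on which every measurable solution is a multiple of $S_\alpha$ is $\Pi^1_1$-hard. In particular it is neither decidable nor definable in first-order arithmetic.
\end{theorem}

The classical results on the chain rule are uniqueness theorems. They are due, among others, to Tverberg \cite{T}, Dar\'oczy \cite{D}, and Kannappan and Ng \cite{KN}; see \cite{AD}. In \cite{BB,V} they are extended to a computation of $H^1$ under nondegeneracy hypotheses, for families of laws that are unions of faces of simplices. In higher degree, Lazovskiy, Kazantsev and Stasenko \cite{LKS} recently showed that moments of the self-information give nonzero classes on the full simplex. Our models differ from all these in that they impose linear relations between probabilities, as the exchangeability condition of \cite{BV} does. Unlike \eqref{gini}, the models in Theorems \ref{thm:univ}--\ref{thm:undec} are built for the purpose.

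On the automorphic side, the description of cusp forms by three-term equations goes back to Eichler, Shimura and Manin in the holomorphic case (see \cite{PP}). For Maass forms it is due to Lewis and Zagier \cite{LZ} and to Bruggeman, Lewis and Zagier \cite{BLZ}; see also \cite{Ma}. We need this description for all complex $\alpha$, and Proposition \ref{prop:symb} provides it by their methods. What is new here is its relation to the chain rule, which by Theorem \ref{thm:univ} holds at every level.

\begin{cor}\label{cor}
Let $\Gamma\subset PSL_2(\Zz)$ have finite index. There is a linear model of dimension at most $2$ whose smooth solutions, modulo $\Cc S_\alpha$, form a space isomorphic to
\begin{itemize}
\item the period polynomials of weight $\alpha+2$ for $\Gamma$, if $\alpha\in2\Nn$;
\item the Maass cusp forms of eigenvalue $\lambda$ for $\Gamma$, if $\alpha\in\Cc\sm2\Nn$.
\end{itemize}
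In particular, the cuspidal spectrum of $\Gamma$ satisfies Selberg's bound $\lambda\geq1/4$ if and only if $S_\alpha$ spans the smooth solutions for every $\alpha\in(-1,0)$.
\end{cor}

\begin{proof}
By Proposition \ref{prop:symb}, the space in the statement is $\Symb_\Gamma(V_\alpha)$. This is defined by finitely many equations $\sum\pm\varphi_e(\gamma v)=0$, with $\gamma\in GL_2(\Zz)$, between finitely many smooth homogeneous functions on $\Rr^2\sm\{0\}$. Cover $\Rr^2\sm\{0\}$ by finitely many rational images of the open quadrant. Take the restrictions to these cones as unknowns, split each equation accordingly, and require agreement on overlaps. The result is a linear system, to which Theorem \ref{thm:univ} applies.
\end{proof}

\section{The modular group}\label{sec:modular}

The group $PGL_2(\Zz)$ acts on $\Hh$ by isometries, a matrix of determinant $-1$ being applied to $\bar z$. The images of $T$ form the Farey tessellation. We denote by $o_\tau$ the centre of a triangle $\tau$, and by $O$ the set of centres.

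Let $\Gamma\subset PGL_2(\Zz)$ have finite index and let $M$ be a complex representation of $\Gamma$. Define $C^1(M)$ as the space of families $(\varphi_e)$ in $M$, indexed by the oriented edges, that change sign when $e$ is reversed and satisfy $\varphi_{\gamma e}=\gamma\varphi_e$. Define $C^2(M)$ as the space of families $(r_\tau)$, indexed by the triangles, with $r_{\gamma\tau}=\det(\gamma)\,\gamma r_\tau$. Stabilizers are finite, so both functors are exact. Orienting $\partial\tau$ counterclockwise, put
\[
(\delta\varphi)_\tau=\sum_{e\in\partial\tau}\varphi_e,\qquad
\Symb_\Gamma(M)=\ker\big(\delta:C^1(M)\to C^2(M)\big).
\]
The elements of this kernel are the \emph{modular symbols}.

Let $V_\alpha$ be the space of even $C^\infty$ functions on $\Rr^2\sm\{0\}$ that are homogeneous of degree $\alpha$. For $\alpha\in2\Nn$ it contains the space $\Pol_\alpha$ of binary forms of degree $\alpha$. For $\Gamma\subset PSL_2(\Zz)$, the space $\Symb_\Gamma(\Pol_\alpha)$ is that of period polynomials of weight $\alpha+2$.

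Let $\Delta$ be the nonnegative Laplacian of $\Hh$, and $L=\Delta-\lambda$. We denote by $\Maass_\lambda(\Gamma)$ the space of functions $F$ with $LF=0$ and $\gamma F=\det(\gamma)F$ for $\gamma\in\Gamma$, such that $F(z)e^{Nd(z,O)}$ is bounded for every $N$. The last condition says that $F$ is cuspidal. This space is zero unless $\lambda$ is real and positive. Finally, put
\[
\Pi(z,v)=\frac{\operatorname{Im}z}{|v_1-zv_2|^2},
\]
so that $L\,\Pi(\cdot,v)^s=0$.

\begin{prop}\label{prop:symb}
If $\alpha\in2\Nn$, then $\Symb_\Gamma(V_\alpha)=\Symb_\Gamma(\Pol_\alpha)$. For all other $\alpha\in\Cc$, the formula
\begin{equation}\label{period}
\varphi_e(v)=\int_e\big(\Pi(\cdot,v)^s\,\partial_nF-F\,\partial_n\Pi(\cdot,v)^s\big)\,d\ell
\end{equation}
defines an isomorphism $\Maass_\lambda(\Gamma)\to\Symb_\Gamma(V_\alpha)$. Here $n$ is the unit normal pointing to the right of $e$, and $d\ell$ is hyperbolic length.
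\end{prop}

For $0<\operatorname{Re}s<1$ this is a reformulation of the description in \cite{BLZ} of cusp forms by parabolic cohomology with smooth coefficients. The use of boundary expansions, of averages and of Green's form in the following proof comes from \cite{LZ,BLZ}. We need two lemmas.

Let $\cR$ be the space of smooth functions on $\Hh$ whose covariant derivatives of every order decay faster than $e^{-Nd(z,i)}$ for every $N$.

\begin{lem}\label{lem:sum}
For $r\in C^2(\cR)$, the series $\Sigma r=\sum_\tau r_\tau$ converges with all its derivatives, and $\Sigma r(z)e^{Nd(z,O)}$ is bounded for every $N$. The map $\delta:C^1(\cR)\to C^2(\cR)$ is injective, and its image is $\ker\Sigma$.
\end{lem}

\begin{proof}
There are finitely many orbits of triangles, so $|\nabla^kr_\tau(z)|\leq C_{k,N}e^{-Nd(z,o_\tau)}$ uniformly in $\tau$. The centres are uniformly separated, so $\sum_\tau e^{-2d(z,o_\tau)}$ is bounded. This proves the first assertion.

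If $r=\delta\varphi$ with $\varphi\in C^1(\cR)$, the series $\sum_e\varphi_e(z)$ converges absolutely for the same reason. Cancelling opposite edges, we get $\Sigma r=0$ and
\begin{equation}\label{half}
\varphi_e=\sum_{\tau\text{ to the left of }e}r_\tau .
\end{equation}
Hence $\delta$ is injective.

Conversely, let $\Sigma r=0$ and define $\varphi$ by \eqref{half}. It is antisymmetric and equivariant, and $\delta\varphi=r$. It remains to see that $\varphi_e\in\cR$. The centres of two adjacent triangles are mirror images in their common edge. Therefore $d(z,o_\tau)$ does not decrease when $\tau$ moves across an edge away from $z$. Let $\tau_0$ be the triangle adjacent to $e$ on the left. For $z$ on or to the right of $e$, every term of \eqref{half} then has $d(z,o_\tau)\geq d(z,o_{\tau_0})$, which gives the required decay. On the other side, apply the same argument to the reversed edge.
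\end{proof}

Write $(z-i)/(z+i)=\rho e^{i\theta}$ and $x=e^{-d(z,i)}=(1-\rho)/(1+\rho)$. Then $\cR$ consists of the smooth functions on the closed disc that vanish to infinite order at $x=0$, and
\begin{equation}\label{laplace}
-\Delta=(x\partial_x)^2-\frac{1+x^2}{1-x^2}\,x\partial_x+\frac{4x^2}{(1-x^2)^2}\,\partial_\theta^2 .
\end{equation}
Let $\cE$ be the space of smooth $u$ on $\Hh$ such that $Lu\in\cR$ and $x^{-s}u$ extends smoothly to $x=0$, with a Taylor series that is even in $x$. Define $\beta:\cE\to V_\alpha$ by
\[
\beta u(v)=|v|^\alpha\cdot(x^{-s}u)(v_1/v_2).
\]
Every $\gamma\in PGL_2(\Zz)$ extends across the boundary circle and commutes with the inversion $(x,\theta)\mapsto(-x,\theta)$. So $(x\circ\gamma)/x$ is smooth, positive and even near $x=0$; its value at the boundary point $v_1/v_2$ is $|v|^2/|\gamma v|^2$. It follows that $\cE$ is invariant and $\beta$ is equivariant.

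\begin{lem}\label{lem:boundary}
\begin{enumerate}
\item If $\alpha$ is not a positive odd integer, then $\beta$ is surjective with kernel $\cR$.
\item Let $u\in\cE$ and $Lu=0$. If $\alpha\notin2\Nn$ then $u=0$. If $\alpha\in2\Nn$ then $\beta u\in\Pol_\alpha$.
\item If $\operatorname{Re}s>0$, then $L:\cE\to\cR$ is bijective, and there is $c_s\neq0$ such that $\beta L^{-1}\psi(v)=c_s\int_\Hh\Pi(\cdot,v)^s\psi$ for all $\psi\in\cR$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By \eqref{laplace}, $L(x^{s+j}a(\theta))$ equals $-j(j-\alpha-1)x^{s+j}a(\theta)$ plus terms in $x^{s+j+2},x^{s+j+4},\dots$ The factor $j(j-\alpha-1)$ is nonzero for even $j>0$. Hence each leading coefficient determines exactly one even formal solution of $Lu=0$. Borel's lemma concludes the proof.

(2) The $m$-th Fourier coefficient of $u$ in $\theta$ is a multiple of
\[
(1-\rho^2)^s\rho^{|m|}\Phi(\rho^2),\qquad \Phi={}_2F_1(s,s+|m|;1+|m|;\,\cdot\,).
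\]
Suppose that it is nonzero. Then $\Psi(\rho)=(1+\rho)^{2s}\rho^{|m|}\Phi(\rho^2)$ is smooth up to $\rho=1$, and its Taylor series there is invariant under $\rho\mapsto1/\rho$.

At a regular singular point, formal power series solutions converge and flat solutions vanish. So $\Phi$ is analytic at $1$, and its radius of convergence at $0$ exceeds $1$. The hypergeometric series must therefore terminate, which forces $s=-l$ with $l\in\Nn$. Now $\Psi$ is a rational function invariant under $\rho\mapsto1/\rho$. Comparing its orders at $0$ and $\infty$ gives $|m|=l-\deg\Phi\leq l$. Thus $\beta u$ is a combination of the polynomials $(v_1-iv_2)^{l+m}(v_1+iv_2)^{l-m}$ with $|m|\le l$.

(3) Injectivity follows from (2). A right inverse is given by the Green kernel $\frac1{2\pi}\mathsf Q_{s-1}(t)$, where $t=\cosh d(z,w)$ and $\mathsf Q$ is the Legendre function of the second kind (see \cite[Ch.~1]{I}). This kernel is the sum of an integrable radial kernel of compact support and of $t^{-s}\chi(t^{-2})$, with $\chi\in C^\infty([0,1])$ and $\chi(0)\neq0$.

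The first part preserves $\cR$: it commutes with $\Delta$, and by elliptic estimates $\cR$ is characterized by the rapid decay of all iterated Laplacians. For the second part, put $d_w=d(w,i)$. Then $t=A/x$, where
\[
A=\tfrac12\big((1+x^2)\cosh d_w-(1-x^2)\sinh d_w\cos(\theta-\theta_w)\big)\geq\tfrac12e^{-d_w}.
\]
So this part equals $x^sA^{-s}\chi(x^2/A^2)$. The factor after $x^s$ is smooth in $(x^2,\theta)$, and each of its derivatives grows at most exponentially in $d_w$. Integrating against $\psi\in\cR$ therefore gives an element of $\cE$. At $x=0$ we have $(2A)^{-1}=|v|^2\Pi(w,v)$, which gives the formula.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:symb}]
Suppose first that $\alpha$ is not a positive odd integer. Lift a symbol $\varphi$ to $u\in C^1(\cE)$. Then $\delta u\in C^2(\cR)$, and we put $\Theta\varphi=\Sigma\,\delta u$. By Lemma \ref{lem:sum}, this does not depend on the lift, and $L\Theta\varphi=\Sigma\,\delta(Lu)=0$. Hence $\Theta\varphi\in\Maass_\lambda(\Gamma)$.

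If $\Theta\varphi=0$, the same lemma allows us to choose $u$ with $\delta u=0$. Then $\delta(Lu)=0$, so $Lu=0$. By Lemma \ref{lem:boundary}(2), $\Theta$ is injective if $\alpha\notin2\Nn$. If $\alpha\in2\Nn$, then $\lambda\leq0$, so $\Theta=0$ and every symbol is polynomial.

Now let $F\neq0$ belong to $\Maass_\lambda(\Gamma)$. Then $\lambda>0$, so $\operatorname{Re}s>0$. Choose a smooth radial kernel $\omega$ of compact support that acts as the identity on $\ker L$ \cite[Ch.~1]{I}. Since $F=\omega*F$, the gradient of $F$ also decays rapidly in the cusps. Put
\[
r_\tau=\omega*(1_\tau F),\qquad \psi_e=\omega*\mu_e,\qquad
\mu_e(a)=\int_e(a\,\partial_nF-F\,\partial_na)\,d\ell .
\]
On $\tau$ we have $d(z,O)=d(z,o_\tau)$, so $r\in C^2(\cR)$ and $\psi\in C^1(\cR)$. Clearly $\Sigma r=F$, and Green's formula gives $Lr=\delta\psi$. Let $u=L^{-1}\psi\in C^1(\cE)$. Then $L(\delta u-r)=0$, whence $\delta u=r$. Thus $\beta u$ is a symbol with $\Theta\beta u=F$. By Lemma \ref{lem:boundary}(3), $\beta u$ is $c_s$ times \eqref{period}.

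Finally, let $\alpha$ be a positive odd integer, so that $\lambda<0$. By Euler's identity, the derivative of order $\alpha+1$ of $h\in V_\alpha$ at $v$ is annihilated by contraction with $v$. Hence
\[
(w\cdot\nabla)^{\alpha+1}h(v)=\det(v,w)^{\alpha+1}\,Bh(v)
\]
defines an equivariant map $B:V_\alpha\to V_{-\alpha-2}$ (Bol's operator). It is injective, because a form of odd degree that is an even function is zero. The degree $-\alpha-2$ has the same $\lambda$ and has already been treated. So $\Symb_\Gamma(V_\alpha)=0=\Maass_\lambda(\Gamma)$.
\end{proof}

\section{Three letters: proof of Theorem \ref{thm:three}}

We identify the triples $t$ modulo translations with the vectors $v\in\Rr^2$ through
\[
\ell_1=t_2-t_3=v_1,\qquad \ell_2=t_3-t_1=-v_2,\qquad \ell_3=t_1-t_2=v_2-v_1 .
\]
These forms vanish at the vertices $0,\infty,1$ of $T$. The $i$-th term of \eqref{three} is a function $H_i(v)$ that is even in each of the two coordinates $\ell_j$, $j\neq i$. Equivalently, $H_i$ is even and invariant under the reflection $\sigma_i\in PGL_2(\Zz)$ in the side $e_i$ of $T$ that joins the zeros of these two coordinates. The absolute values in \eqref{three} could make $H_i$ singular, but the equation almost prevents this.

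\begin{lem}\label{lem:even}
If $\alpha$ is not a positive odd integer, every element of $Z_\alpha$ has $H_1,H_2,H_3\in V_\alpha$. If $\alpha$ is a positive odd integer, this holds after subtracting a combination of the elementary solutions.
\end{lem}

\begin{proof}
Put $a=t_1-t_2$ and $b=t_2-t_3>0$. For small $|a|$ the equation reads
\[
h_1(|a|,b+a)+h_2(b,|a|)+h_3(b+a,b)=0 .
\]
Let $p_1(a,b)=\sum_{j\text{ odd}}c_ja^jb^{\alpha-j}$ be the odd part of the Taylor series of $h_1(a,b)$ at $a=0$, and let $p_2(a,b)$ be that of $h_2(b,a)$. Subtracting the expansions of the equation for $a>0$ and for $a<0$, we get
\[
p_1(a,b+a)+p_2(a,b)=0
\]
as formal series in $a$. Replacing $a$ by $-a$ then gives $p_1(a,b+a)=p_1(a,b-a)$.

If $j$ were the least index with $c_j(\alpha-j)\neq0$, the coefficients of $a^{j+1}$ on the two sides would differ by $2c_j(\alpha-j)b^{\alpha-j-1}$. So $p_1=-p_2=ca^\alpha$, where $c=0$ unless $\alpha$ is a positive odd integer. In that case we remove $c$ with the elementary solution of the pair $\{1,2\}$, which does not affect the odd parts attached to the other two pairs. Once $p_1=p_2=0$, all the $H_i$ are smooth across $\ell_3=0$. The other two lines are treated in the same way.
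\end{proof}

The group $W=\langle\sigma_1,\sigma_2,\sigma_3\rangle$ acts simply transitively on the Farey triangles, and its orientation-preserving subgroup is $\Gamma(2)$. The sides $e_i$ represent the orbits of edges. The stabilizer of $e_i$ is $\{1,\sigma_i\}$, and it preserves the orientation of $e_i$. Therefore
\[
\Symb_W(V_\alpha)=\{(H_i)\in V_\alpha^3:\ \sigma_iH_i=H_i,\ H_1+H_2+H_3=0\}.
\]
Every such triple gives an element of $Z_\alpha$. By Lemma \ref{lem:even}, $Z_\alpha=\Symb_W(V_\alpha)$ unless $\alpha$ is a positive odd integer. In that case $\Symb_W(V_\alpha)=0$ by Proposition \ref{prop:symb}, so $Z_\alpha$ is spanned by the elementary solutions.

Let $\alpha\in2\Nn$. By Proposition \ref{prop:symb}, $Z_\alpha$ is the part of $\Symb_{\Gamma(2)}(\Pol_\alpha)$ that is even, that is, fixed by $\sigma_3=\operatorname{diag}(-1,1)$. For $\alpha\geq2$ we apply the Eichler--Shimura theorem in the form \cite[Thm.~2.1 and Lem.~4.2]{PP}. Call \emph{boundary symbols} the coboundaries of equivariant $\Pol_\alpha$-valued functions on $P^1(\Qq)$. The theorem says that they form a space whose dimension is the number of cusps, here $3$. It also says that the even part of
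\[
F\longmapsto\Big(\int_eF(z)(v_1-zv_2)^\alpha\,dz\Big)_e
\]
is an isomorphism from the space $\Cusp_{\alpha+2}(\Gamma(2))$ of cusp forms onto the even symbols modulo the even boundary symbols. The elementary solutions are three independent even boundary symbols, obtained by placing $\ell_i^\alpha$ at the cusp $\ell_i=0$. This proves (1).

Let $\alpha\notin\Nn$. Then $Z_\alpha\cong\Maass_\lambda(W)$. An element of this space is odd under each $\sigma_i$, so it restricts to a Dirichlet eigenfunction on $T$. Conversely, a function in $L^2(T)$ extends by odd reflection to a function on $\Gamma(2)\backslash\Hh$ whose constant terms at the three cusps vanish. Hence Dirichlet eigenfunctions extend to cusp forms, and the Dirichlet spectrum is discrete and infinite \cite[Ch.~4]{I}. It lies in $(1/4,\infty)$ by Hardy's inequality in $\operatorname{Im}z$ and Poincar\'e's inequality in $\operatorname{Re}z$. Thus $\operatorname{Re}s=1/2$, and (2) follows. By \eqref{period}, the solution attached to an eigenfunction $F$ is
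\[
H_i(v)=\int_{e_i}\Pi(\cdot,v)^s\,\partial_nF\,d\ell .
\]
This completes the proof. \qed

\medskip
Smoothness cannot be replaced by measurability in Theorem \ref{thm:three}. Indeed, the product of an elementary solution by the indicator function of any $W$-orbit of lines still satisfies \eqref{three}.

\section{Universality: proof of Theorem \ref{thm:univ}}

We take as alphabet a disjoint union $E=E_0\sqcup\bigsqcup_jB_j$ with $|B_j|=n_j$. Here $E_0=\{0,1,2,\dots\}$ is a finite set of reference letters. Its size exceeds $2+m+\sum_jn_j$ for the length $m$ of each equation. We regard $C_j$ as a cone of measures with support $B_j$ and call the corresponding laws \emph{free}. A law that gives positive mass to $E_0$ is \emph{auxiliary}. The free laws will carry the unknowns, and on the auxiliary ones every solution will be forced to be a multiple of entropy.

\subsection*{The equations}
For each $j$ we put in the model the diagonal tables whose diagonal lies in $C_j$. For each equation \eqref{system} and each $v\in D$ we add the normalization of the following table.
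\begin{itemize}
\item If the $k$-th term has sign $+$, the row $k\in E_0$ is $A_kv$, placed in the columns $B_{j_k}$.
\item If the $k$-th term has sign $-$, the column $k\in E_0$ is $A_kv$, placed in the rows $B_{j_k}$.
\item The entry $(0,0)$ is the total mass of $A_1v$. All other entries are zero.
\end{itemize}
Apart from the $A_kv$, all nonzero rows and columns of this table are auxiliary, and so are both marginals. They form finitely many families, each depending linearly on $v$ and having constant support.

Suppose that $f$ and $g$ vanish on the auxiliary laws. Then the diagonal tables say that $f$ and $g$ have a common restriction $h_j$ to $C_j$, and the other tables say exactly that \eqref{system} holds.

\subsection*{The auxiliary laws}
Let $c_2$ and $c_3$ be the uniform laws on $\{0,1\}$ and $\{0,1,2\}$. We add three further kinds of tables.
\begin{enumerate}
\item[(a)] All tables supported in $\{(0,0),(1,0),(0,1)\}$.
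\item[(b)] Let $q$ be $c_3$ or one of the auxiliary families above, other than a Dirac mass. Relabel its support into $E_0$, then merge two letters at a time until two remain. Relabel into $\{0,1\}$ this last law, and also the conditional law on each merged pair. Each of these steps is a family of tables in which one variable is a function of the other. We add these tables and their transposes.
\item[(c)] The product tables $q\otimes c$ and $c\otimes q$, for $c\in\{c_2,c_3\}$ and every auxiliary law $q$ that has occurred so far.
\end{enumerate}
These tables involve only auxiliary laws and Dirac masses. The model is linear, it is effectively constructed, and it satisfies the bound on the dimension.

\begin{lem}\label{lem:calib}
For every regular solution $(f,g)$ there is a unique $\kappa\in\Cc$ such that $f=g=\kappa S_\alpha$ on all auxiliary laws of the model.
\end{lem}

\begin{proof}
Let $\alpha\neq1$. We use the classical argument with product laws (cf.\ \cite[Ch.~6]{AD}). For a table $q\otimes q'$, equation \eqref{chain} simplifies to
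\[
S_\alpha(q)\,g(q')=S_\alpha(q')\,f(q).
\]
Since $\log2/\log3$ is irrational, $2^{1-\alpha}$ and $3^{1-\alpha}$ are not both equal to $1$. So $S_\alpha(c)\neq0$ for some $c\in\{c_2,c_3\}$. The table $c\otimes c$ gives $f(c)=g(c)$, and the tables (c) give the claim with $\kappa=f(c)/S_\alpha(c)$.

Let $\alpha=1$. By \cite[Thm.~1.1]{BV}, as recalled in Section 1 and applied to real and imaginary parts, the tables (a) give $f=g=\kappa S_1$ on the laws carried by $\{0,1\}$. Subtract $\kappa S_1$ from $f$ and $g$. A relabelling table equates $f$ at a law with $g$ at the relabelled law. A merging table expresses $g(q)$ as $f$ at the merged law plus $g$ at the restriction of $q$ to the merged pair. The transposed tables exchange the roles of $f$ and $g$. By induction on the size of the support, $f$ and $g$ vanish on all the laws occurring in (b). The tables (c) introduce no new laws.
\end{proof}

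By the lemma, a regular solution is uniquely the sum of $\kappa(S_\alpha,S_\alpha)$ and of a solution that vanishes on the auxiliary laws. The latter restricts to a regular solution $(h_j)$ of the system. Conversely, given $(h_j)$, put $f=g=h_j$ on $C_j$ and $f=g=0$ elsewhere. This pair satisfies \eqref{chain} on every table of the model. It is regular, because the only laws with support $B_j$ that occur are the free ones. \qed

\section{Higher degrees: proof of Theorem \ref{thm:higher}}\label{sec:higher}

We recall the definitions of \cite{BB,V} in the simplicial case. Consider a finite simplicial complex, including the empty simplex, with a variable $X_j$ of finite range $E_j$ at each vertex. A \emph{probability functor} $Q$ assigns to each simplex $J$ a set $Q_J$ of laws on $\prod_{j\in J}E_j$. These sets must be stable under marginalization and under conditioning on the value of any $X_j$. We call $Q$ linear if each $Q_J$ is a finite union of polyhedra.

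Let $\cF_\alpha(J)$ be the space of regular functions on $Q_J$, extended homogeneously as before. Functions are pulled back along marginalizations, and the variables act by
\[
(X_j.f)(P)=\sum_{x\in E_j}f(P\cdot1_{X_j=x}).
\]
This makes $\cF_\alpha$ a module over the functor of algebras $\cA(J)=\Cc[X_j:j\in J]/(X_j^2-X_j)$. By definition,
\[
H^k(Q,\cF_\alpha)=\operatorname{Ext}^k_{\cA}(\Cc,\cF_\alpha),
\]
where each $X_j$ acts on the constant functor $\Cc$ as the identity.

Call a law in $Q_J$ \emph{nondegenerate} if no $X_j$ with $j\in J$ is almost surely constant. For a full simplex of variables, the following Koszul complex appears in \cite[Prop.~2.1]{LKS}.

\begin{lem}\label{lem:koszul}
The groups $H^k(Q,\cF_\alpha)$ are computed by the complex $C^\bullet$ whose $k$-cochains are the alternating families $(f_J)_{|J|=k}$ of regular functions on the nondegenerate laws of $Q_J$, extended by zero. The differential, with the usual simplicial signs, is
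\[
(\delta f)_J=\sum_{j\in J}\pm(1-X_j).f_{J\sm j}.
\]
\end{lem}

\begin{proof}
Put $\pi_J=\prod_{j\in J}(1-X_j)$. Define a module $\mathcal P_J$ by $\mathcal P_J(I)=\cA(I)\pi_J$ if $I\supset J$, and $\mathcal P_J(I)=0$ otherwise. Then $\operatorname{Hom}(\mathcal P_J,M)=\pi_JM(J)$ is exact in $M$, so $\mathcal P_J$ is projective.

The signed inclusions make $\bigoplus_{|J|=\bullet}\mathcal P_J$ a complex. Its value at $I$ is the tensor product over $j\in I$ of the complexes $\Cc(1-X_j)\hookrightarrow\Cc[X_j]/(X_j^2-X_j)$, so it is a resolution of $\Cc$. Finally, $X_j.f=0$ if and only if $f$ vanishes on the laws that make $X_j$ constant. This identifies $\pi_J\cF_\alpha(J)$.
\end{proof}

To define $Q$ we prescribe only its nondegenerate laws. The set $Q_J$ then consists of the products of a prescribed law on a face $J'\subset J$ with a Dirac mass on the remaining variables. This is a probability functor provided that the marginals and conditionals of prescribed laws have this form.

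\subsection*{A \v Cech complex for $\Gamma$}
Let $K$ be a finite simplicial classifying complex for $\Gamma$. Its universal cover is described by elements $\gamma_{ii'}\in\Gamma$ that satisfy $\gamma_{ii'}\gamma_{i'i''}=\gamma_{ii''}$ on each simplex. For a nonempty simplex $I$, put
\[
R_I=\{(v_i)_{i\in I}:\ v_i\in\Rr^n\sm\{0\},\ v_i=\gamma_{ii'}v_{i'}\}\cong\Rr^n\sm\{0\}.
\]
Write $\cV_\alpha(U)$ for the regular homogeneous functions of degree $\alpha$ on an open cone $U$. The simplicial cochain complex $\bigoplus_I\cV_\alpha(R_I)$ computes $H^\bullet(\Gamma,\cV_\alpha)$.

Choose finitely many $M_a\in GL_n(\Qq)$ such that the cones $M_a^{-1}\Rr^n_{>0}$ cover $\Rr^n\sm\{0\}$. Let $\tilde K$ have the pairs $(i,a)$ as vertices, a set $J$ being a simplex when its projection $I$ is a simplex of $K$. Put
\[
U_J=\{v\in R_I:\ M_av_i\in\Rr^n_{>0}\text{ for all }(i,a)\in J\},\qquad
\check C^k=\bigoplus_{|J|=k+1}\cV_\alpha(U_J).
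\]
Pullback along $\tilde K\to K$, followed by restriction, maps $\bigoplus_I\cV_\alpha(R_I)$ to $\check C^\bullet$. Filter both complexes by $|I|$. The graded piece of $\check C^\bullet$ over $I$ is the iterated \v Cech complex of $|I|$ finite open covers of $R_I$. A smooth partition of unity, homogeneous of degree $0$, applied to one cover at a time shows that it resolves $\cV_\alpha(R_I)$. Hence
\begin{equation}\label{cech}
H^k(\check C^\bullet)\cong H^k(\Gamma,\cV_\alpha).
\end{equation}

\subsection*{Star laws}
Give each vertex $j$ of $\tilde K$ the range $\{*,1,\dots,n\}$. Given $c\geq0$ and vectors $p_j\in\Rr^n_{>0}$ for $j\in J$, let $[c;(p_j)_{j\in J}]$ be the following measure. The outcome $(*,\dots,*)$ has mass $c$. The outcome where $X_j=l\in\{1,\dots,n\}$ and all other variables equal $*$ has mass $p_j(l)$. These measures generalize the three-cell tables of \cite{BV}. On the variables of $J\sm j$:
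\begin{itemize}
\item marginalization deletes $p_j$ and adds its mass to $c$;
\item restriction to $X_j=*$ deletes $p_j$ and keeps $c$;
\item restriction to $X_j=l$ gives a multiple of a Dirac mass.
\end{itemize}

We call \emph{auxiliary} all the star laws with $c>0$, including the unique law on the empty simplex. We call \emph{principal} the laws proportional to $[0;(M_av_i)_{(i,a)\in J}]$ with $v\in U_J$. Both kinds are nondegenerate, since $n\geq2$, and by the three rules they define a linear probability functor.

Principal and auxiliary laws have different supports, and the three operations never turn an auxiliary law into a principal one. Hence there is an exact sequence of complexes
\begin{equation}\label{ses}
0\to C^\bullet_{\rm pr}\to C^\bullet\to C^\bullet_{\rm aux}\to0,
\end{equation}
where $C^\bullet_{\rm pr}$ consists of the cochains that vanish on auxiliary laws. When such a cochain is differentiated at a principal law, only the restrictions to $X_j=*$ contribute. These are the face maps of $\check C^\bullet$. So $C^{k+1}_{\rm pr}=\check C^k$, and the differentials agree up to sign. It remains to remove the contribution of $C^\bullet_{\rm aux}$.

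\subsection*{Proof of (1)}
Form the join of $\tilde K$ with an edge whose two vertices carry a variable with $2$ values and a variable with $3$ values. On a simplex that contains new vertices, prescribe the products of an auxiliary star law with the uniform laws of the new variables present, and count these products as auxiliary. This defines $Q$. The sequence \eqref{ses} still holds, with the same $C^\bullet_{\rm pr}$.

Conditioning on an independent uniform variable with $m$ values multiplies a function of the other variables by $m^{1-\alpha}$. So the new auxiliary complex is the old one tensored with
\[
\big[\Cc\xrightarrow{1-2^{1-\alpha}}\Cc\big]\otimes\big[\Cc\xrightarrow{1-3^{1-\alpha}}\Cc\big].
\]
If $\alpha\neq1$, one of these two arrows is invertible, and $C^\bullet_{\rm aux}$ is acyclic. Now \eqref{cech} and \eqref{ses} give (1).

\subsection*{Proof of (2)}
Replace each vertex $j$ of $\tilde K$ by two twins $j^+$ and $j^-$. A set is a simplex when its projection $J$ to $\tilde K$ is one. Its auxiliary laws are the auxiliary star laws on $J$, with $X_{j^\pm}=X_j$. Principal laws are prescribed only on the simplices whose vertices all have the same sign. This defines $Q'$, on which the exchange of twins acts as an involution. The sequence \eqref{ses} holds again. Now $C^\bullet_{\rm pr}$ is the sum of two shifted copies of $\check C^\bullet$, which the involution exchanges.

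Filter $C^\bullet_{\rm aux}$ by $|J|$. In the graded piece over $J$, the differential only removes vertices whose twin is present. Conditioning on such a vertex makes its twin constant, so only marginalization contributes. The graded piece is therefore the space of regular functions on the auxiliary laws of $J$, tensored with the cochain complex $[\Cc^2\to\Cc]$ of a segment for each $j\in J$. Its cohomology consists of the cochains of degree $|J|$ that do not depend on the signs, and these are fixed by the involution. Hence the $(-1)$-eigenspace of $C^\bullet_{\rm aux}$ is acyclic. Taking $(-1)$-eigenspaces in \eqref{ses} and using \eqref{cech}, we obtain (2). \qed

\section{Undecidability: proof of Theorem \ref{thm:undec}}

By Kleene's normal form theorem, it is $\Pi^1_1$-complete to decide whether a primitive recursive tree $\mathcal T$ of finite sequences of natural numbers has no infinite branch \cite[Ch.~16]{R}. We reduce this problem to ours. The simulation of counter machines by piecewise affine maps of the plane, started from arbitrary configurations, follows an idea of \cite{BBKPT}.

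\begin{lem}\label{lem:machine}
From $\mathcal T$ one can effectively construct a finite set $\Lambda$ and a partial self-map $\Phi$ of $\Lambda\times\Rr_{>0}^2$ with the following properties. The domain of $\Phi$ is a finite disjoint union of polyhedra, on each of which $\Phi$ is affine with rational coefficients. Some point can be iterated forever if and only if $\mathcal T$ has an infinite branch.
\end{lem}

\begin{proof}
Consider a register machine that reads a stream of bits containing infinitely many ones. One register codes a finite sequence, by a primitive recursive bijection. The machine repeats two steps.
\begin{enumerate}
\item Halt if the stored sequence is not in $\mathcal T$.
\item Read up to and including the next one, and append the number of zeros read to the stored sequence.
\end{enumerate}
The primitive recursive subroutines first clear their work registers. They are written so that each loop decrements a register that its body does not otherwise modify. They therefore terminate from any instruction and any register contents. Hence every configuration either halts or reaches the start of step (1), after which the machine behaves as described. So some configuration runs forever on some stream if and only if $\mathcal T$ has an infinite branch.

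Next we apply Minsky's reduction to two counters \cite[Ch.~14]{Mi}. The registers are stored as exponents of fixed primes in a counter $n$; other prime factors are harmless. Each arithmetic instruction becomes a routine that multiplies or tries to divide $n$ by a prime, using a second counter $m$. These routines terminate from every configuration and end with $m=0$. We let the machine halt if $n=0$ between two routines, or if it has to read a bit while $m\neq0$. The equivalence above is preserved.

Finally, let $\Lambda$ be the set of states. A point $(x,y)\in\Rr^2_{>0}$ represents the counters $m=\lceil x\rceil-1$ and $n=\lceil y\rceil-1$. The stream is the unique binary expansion of $x-m\in(0,1]$ with infinitely many ones. The zero tests are $x\leq1$ and $y\leq1$, and the counter operations are unit translations. Reading a bit is $x\mapsto2x$ on $(0,\frac12]$ and $x\mapsto2x-1$ on $(\frac12,1]$. This defines $\Phi$, which is left undefined where the machine halts.
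\end{proof}

For each state $q\in\Lambda$ take an unknown $h_q$ on $\Rr^3_{>0}$, homogeneous of degree $\alpha$, and put $h(q,x,y)=h_q(x,y,1)$. Impose
\[
h=h\circ\Phi\quad\text{where $\Phi$ is defined},\qquad h=0\quad\text{elsewhere}.
\]
In homogeneous coordinates this is a linear system whose cones have dimension at most $3$.

If every orbit of $\Phi$ stops, the only solution is zero. Otherwise, the indicator function of the Borel set of points that can be iterated forever gives a nonzero measurable solution. Theorem \ref{thm:univ} turns the system into a linear model of dimension at most $2$. By Lemma \ref{lem:machine}, its measurable solutions are the multiples of $S_\alpha$ if and only if $\mathcal T$ has no infinite branch. \qed

\end{document}
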